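# Networks of Cumulants Separate Many Sources from Few Sensors

Claude

*Autonomous unpublished manuscript*

### The Sample Exponent of Efficient Overcomplete ICA

**Abstract.** We study independent component analysis (ICA) with $d$ sensors, $r=d^\gamma$ sources and a random mixing matrix, for fixed $\gamma>1$. Polynomially many samples are known to suffice, but matching bounds for efficient estimators were available only when $r=d$. We show that the exponent is set by the *critical order* $k$, the smallest integer above $2\gamma$ at which the sources have a nonzero cumulant. For every $\delta>0$, a polynomial-time algorithm recovers all $r$ mixing directions from $d^{\delta}(r^2/d)^{k/2}$ samples. Outside a discrete set of $\gamma$, and under a mild regularity condition, polynomials of degree $d^{\Omega(1)}$ fail with $d^{-\delta}(r^2/d)^{k/2}$ samples, although exhaustive search succeeds with polynomially fewer. The exponent is discontinuous in $\gamma$: for uniform sources it jumps from $6$ to $9$ as $r$ passes $d^2$.

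## 1 Introduction

The method of moments gives polynomial-time algorithms for many latent variable models. One estimates a tensor of moments or cumulants and then decomposes it. The sample complexity is therefore decided by how much noise the decomposition can tolerate.

A classical example is *independent component analysis* [1]. Here $d$ sensors record unknown linear mixtures of $r$ independent sources, and the goal is to find the mixing matrix. When $r=d$ and the sources have nonzero excess kurtosis, Auddy and Yuan [4] showed that about $d^2$ samples suffice in polynomial time, and gave a matching lower bound for low-degree polynomials.

However, much less is known in the *overcomplete* regime $r\gg d$. The mixing matrix can still be learned from higher-order cumulants [2, 3], but these methods rely on exact linear algebra and are only known to tolerate inverse-polynomially small errors. To our knowledge, the optimal exponent has not been identified for any $r=d^\gamma$ with $\gamma>1$. Two obstacles interact. A cumulant tensor of low order can be estimated accurately, but it has too many components to decompose efficiently. A tensor of high order is easier to decompose, but its signal is weak.

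We determine the outcome of this tradeoff for random mixing matrices. Theorem 1 gives a polynomial-time algorithm that uses about $(r^2/d)^{k/2}$ samples, where $k$ is the first order with a nonzero source cumulant and $d^{k/2}\gg r$. Theorem 2 gives a matching lower bound for low-degree polynomials of the raw data, which may combine moments of many orders. The algorithm multiplies a constant number of cumulant contrasts and averages the product over shared random probes. If the probes are shared along the edges of a well-connected graph, this suppresses both the sampling noise and the interference between sources.

Section 3 defines the model, the critical order and the algorithm. Section 4 states the results, and Section 5 explains them through a signal-to-noise calculation. Section 6 discusses tensor decomposition and open questions. The appendices contain the proofs.

## 2 Related Work

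De Lathauwer et al. [2] introduced the FOOBI algorithm, which uses fourth cumulants to identify on the order of $d^2$ sources. Goyal et al. [3] gave polynomial time and sample guarantees at any polynomial overcompleteness. Anandkumar et al. [5] analyzed tensor power iteration for ICA, with guarantees that need a warm start unless $r=O(d)$. Podosinnikova et al. [6] proposed a semidefinite program for $r<d^2/4$. None of these works gives a matching computational lower bound.

Random tensors can be decomposed in polynomial time up to rank about $d^{3/2}$ at order three [7] and about $d^2$ at order four [7, 8]. Wein [9] showed that $r\approx d^{k/2}$ is the low-degree threshold for finding the largest component of a *noiseless* order-$k$ tensor. That paper is the closest to ours in technique. Its upper bound is a tensor network on an expander of logarithmic size, and its lower bound solves a triangular system in the hidden components. We use both ideas. Our network has constant size, tolerates sampling noise and leads to recovery of every component. Our lower bound treats all cumulant orders and finite samples together.

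Averaging a contrast over random probes is the same as contracting tensor indices. For a single hidden direction, this technique reaches the $d^{k/2}$ threshold [11, 12, 13]. Larger networks of contractions are studied in [14, 15]. Our rounding step is due to Ma et al. [7] and Schramm and Steurer [10].

The low-degree framework for estimation comes from Schramm and Wein [16]; see also [17]. Carpentier and Verzelen [18] recently applied it to clustering Gaussian mixtures with $K>d$ groups. They also find a critical moment order, the smallest $q$ with $d^{q/2}\ge K$. In their model each sample involves one component, whereas in ICA every sample involves all of them.

## 3 Setting

### 3.1 Data distribution

Fix $\gamma>1$ and $\sigma\ge0$, and let $r=\lfloor d^\gamma\rfloor$. The mixing matrix $A=[a_1,\dots,a_r]\in\mathbb R^{d\times r}$ has i.i.d. entries, either standard Gaussian or uniform on $\{\pm1\}$. Given $A$, we observe $n$ independent copies of
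$$x=r^{-1/2}As+\sigma z,\qquad s\sim\nu^{\otimes r},\quad z\sim N(0,I_d),$$
with $s$ and $z$ independent. We collect them in $X\in\mathbb R^{d\times n}$.

**Assumption 1.** The source law $\nu$ is not Gaussian. It has mean $0$, variance $1$, and a moment generating function that is finite near the origin.

All asymptotics are as $d\to\infty$. Constants may depend on $\gamma,\sigma,\nu$ and the other fixed parameters of a statement.

### 3.2 Cumulants and the critical order

Let $\kappa_j$ be the $j$th cumulant of $\nu$. By Marcinkiewicz's theorem [20], infinitely many $\kappa_j$ are nonzero.

**Definition 1 (Critical Order).** $k=k(\nu,\gamma)$ is the smallest integer $j>2\gamma$ with $\kappa_j\neq0$. We call $\gamma$ *regular* unless $2\gamma$ is an integer and $\kappa_{2\gamma}\ne0$.

Note that $k\ge3$.

**Example 1.**

- A centered exponential source has $\kappa_j\ne0$ for all $j\ge2$, so $k=\lfloor2\gamma\rfloor+1$.
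- Uniform, Laplace and Rademacher sources have $\kappa_j\neq0$ exactly for even $j$, so $k=2\lfloor\gamma\rfloor+2$.

### 3.3 Algorithm: averaging a network of cumulants

The $k$th cumulant tensor of $x$ is a multiple of $T:=\sum_i a_i^{\otimes k}$. We estimate it with Good's formula [19]. Let $\omega=e^{2\pi\mathrm i/k}$. Split a batch of samples into groups $(x_1,\dots,x_k)$, and let $\widehat T$ be the average over groups of
$$\frac{r^{k/2}}{k\kappa_k}\,\mathrm{Re}\Big[\Big(\sum_{l=1}^k\omega^lx_l\Big)^{\otimes k}\Big].\tag{1}$$

A *network* is a simple graph $G=(V,E)$ together with $u$ dangling edges, called *legs*, such that every vertex meets exactly $k$ edges and legs. Each edge or leg $e$ receives its own block of $m=\Theta(d)$ sensors, called a *view*. We write $\alpha_i^e\in\mathbb R^m$ for the restriction of $a_i/\sqrt m$ to this view.

Each vertex $v$ receives its own batch. Let $T_v$ be the block of $m^{-k/2}\widehat T$, computed from this batch, that is indexed by the $k$ views at $v$.

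**Definition 2 (Network Average).** Draw independent probes $g_e\sim N(0,I_m)$ for the edges $e\in E$. The order-$u$ tensor $F$ is the multilinear form in the leg variables given by
$$F\big[(g_o)_{o\text{ leg}}\big]:=\mathbb E_{(g_e)_{e\in E}}\prod_{v\in V}T_v\big[(g_e)_{e\ni v}\big].$$

Each probe occurs in exactly two factors, so the expectation contracts the tensors $T_v$ along the edges. Hence $F$ can be computed exactly in time $d^{O(|E|+u)}$.

> **Algorithm 1: Network ICA**
>
> **Input:** the samples and $\gamma,k,\kappa_k,\delta$.
>
> Run a constant number of *trials* on disjoint views and batches. In each trial:
>
> - **Stage 1.** Compute $F$ on the network of Lemma 2, with $u=6k$ legs.
> - **Stage 2.** Round $F$ to a list of candidate directions (Lemma 4).
>
> **Stage 3.** Pool the lists. Test and refine the candidates by power iteration on fresh batches (Lemma 5).

## 4 Main Results

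Our first result bounds the sample complexity of Algorithm 1.

**Theorem 1.** *Fix $\delta>0$ and let $n=\lceil d^{k(\gamma-1/2)+\delta}\rceil$. Algorithm 1 runs in time polynomial in $d$. There is $c>0$ such that, with probability $1-o(1)$, it outputs $r$ vectors which after reordering satisfy*
$$\max_{i\le r}\ \min_{\pm}\ \|\hat a_i\pm a_i\|/\|a_i\|\le d^{-c}.$$

For the lower bound we need a target that does not depend on the order of the columns. We use a typical entry of $\sum_ia_i^{\otimes u}$,
$$\tau_u:=\sum_{i=1}^r a_i(1)a_i(2)\cdots a_i(u),\qquad\mathbb E\tau_u=0,\quad\mathbb E\tau_u^2=r.$$
For large even $u$, columns as accurate as those of Theorem 1 determine this tensor to relative Frobenius error $o(1)$.

We say that $\nu$ satisfies a *Markov inequality* if, for some $C$, every polynomial $p$ of degree at most $D$ has $\|p'\|_{L^2(\nu)}\le(2D)^C\|p\|_{L^2(\nu)}$. This is classical for Gaussian, uniform and exponential laws [27]. It passes to finite mixtures, such as the Laplace law.

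**Theorem 2 (Low-Degree Lower Bound).** *Let $\gamma$ be regular. Suppose that $\sigma>0$ or that $\nu$ satisfies a Markov inequality. Fix $\delta>0$ and $u\ge k$, and let $n\le d^{k(\gamma-1/2)-\delta}$. There is $c>0$ such that, for large $d$, every polynomial $f$ of degree at most $d^c$ satisfies*
$$\mathbb E[\tau_uf(X)]^2\le d^{\gamma-u/2}\cdot\mathbb E[\tau_u^2]\cdot\mathbb E[f(X)^2].$$

Since $u>2\gamma$, no such polynomial has asymptotically smaller mean squared error than the constant $0$. Above the threshold, Lemma 3 gives a polynomial of constant degree whose correlation with $\tau_{6k}$ tends to $1$. The two theorems therefore meet at
$$n\approx\underbrace{(r/d)^k}_{\text{dilution of one source}}\cdot\underbrace{d^{k/2}}_{\text{cost of efficient search}}.$$

| Number of sources | Exponential sources | Uniform or Laplace sources |
|---|---|---|
| $d\ll r\ll d^{3/2}$ | $r^3/d^{3/2}$ | $r^4/d^2$ |
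| $d^{3/2}\ll r\ll d^2$ | $r^4/d^2$ | $r^4/d^2$ |
| $d^2\ll r\ll d^{5/2}$ | $r^5/d^{5/2}$ | $r^6/d^3$ |
| $d^{5/2}\ll r\ll d^3$ | $r^6/d^3$ | $r^6/d^3$ |

As $\gamma\to1$, the last column recovers the $d^2$ threshold of [4]. The next result shows that the obstruction is computational: without a time limit, one saves a factor of about $d^{k/2-1}$ or more.

**Proposition 3.** *For every $\delta>0$, an exponential-time algorithm achieves the guarantee of Theorem 1 from $d^{1+\delta}(r/d)^k$ samples.*

## 5 Proof Sketch

This section is informal. Theorem 1 and Proposition 3 are proved in Appendix B, and Theorem 2 in Appendix C.

### 5.1 Two Kinds of Noise

From the viewpoint of one column $a_i$, a typical entry of $\widehat T$ carries two errors. Sampling contributes variance $r^k/n$, and the other columns contribute variance $r$. Let $R$ be the larger of the two. Our goal is to succeed whenever $R\ll d^{k/2}$. This single condition gives both $k>2\gamma$ and $n\gg r^k/d^{k/2}$.

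A power step $\widehat T[w,\dots,w,\cdot]$ from a random unit vector $w$ has signal of norm $\sqrt d$ and noise of norm $\sqrt{Rd}$, so it falls far short. Averaging this one contrast over $w$ is no better. It returns a tensor of order one or two, which cannot identify $r>d$ columns.

### 5.2 How the Network Suppresses the Noise

Expanding $F$ gives one term for each way of labeling the vertices by columns. An edge contributes about $1$ if its endpoints have the same label, and about $\pm d^{-1/2}$ otherwise. The constant labelings sum to approximately
$$F^\star:=\sum_{i=1}^r\bigotimes_{o\text{ leg}}\alpha_i^o,\qquad\|F^\star\|_F^2\approx r.$$
Sampling noise at a vertex behaves like a label used by that vertex alone.

Consider the labelings that split $V$ into $P$ given classes with $\mathrm{cr}$ edges between classes. Their squared norm, relative to $r$, is at most about $R^{P-1}d^{-\mathrm{cr}}$. We choose $G$ so that $\mathrm{cr}$ is always at least nearly $\frac k2(P-1)$. The relative error is then about $R/d^{k/2}$. Thus a very noisy tensor of order $k$ yields an accurate tensor of order $6k$, whose components are almost orthogonal and easy to extract.

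### 5.3 Why Other Cumulants Do Not Help

We rewrite $\mathbb E[\tau_uf]$ as a sum over diagrams whose vertices are cumulants of various orders. Sign symmetry forces the sensor indices to pair up, so an order-$j$ vertex contributes a factor $d^{j/2}$ to the number of diagrams.

There are two ways to pay for a vertex. Expressing it through derivatives of $f$ costs $n/r^j$. Expressing it through the fluctuations of the other columns costs $1/r$. We use the first for $j\ge k$ and the second for $j<2\gamma$. Below the threshold, both $nd^{j/2}/r^j$ and $d^{j/2}/r$ are small in their respective ranges. To make the two substitutions simultaneously, we use the mixed coordinates of an exponential family [21].

## 6 Discussion

### 6.1 Overcomplete Tensor Decomposition

The proof of Theorem 1 applies unchanged if every batch returns $T$ exactly. It therefore decomposes a random order-$k$ tensor of rank $d^\gamma$, for any $1<\gamma<k/2$, in polynomial time and to relative accuracy $d^{-c}$. This attains the exponent of the low-degree threshold in [9] at every order $k\ge3$.

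### 6.2 Limitations and Open Questions

Theorem 2 is unconditional, but it concerns polynomials. It is only evidence about general algorithms, and lattice methods beat low-degree predictions in some noiseless models [22].

Our bounds leave a factor $d^{o(1)}$ open, and the lower bound excludes the values of $\gamma$ at which the exponent jumps. The running time has a large exponent that grows as $\delta\to0$, so the algorithm is not practical. We also do not expect Proposition 3 to be tight in general, since an inefficient method may be able to use cumulants of order below $k$.

## A Background and Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for $\ell_p$ or $L^p$ norms. We use four standard facts.

**Fact 1** ([23, Theorem 4.6.1]). Let $H\in\mathbb R^{N\times M}$ have i.i.d. standard Gaussian or Rademacher entries. With probability at least $1-2e^{-\rho^2}$, every unit vector $v$ satisfies $\big|\|Hv\|-\sqrt N\big|\le C(\sqrt M+\rho)$.

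**Fact 2** ([24, Theorem 4.1.1]). If $N\times N$ matrices $H_l$ satisfy $\|\sum_lH_lH_l^\top\|\le\rho^2$ and $\|\sum_lH_l^\top H_l\|\le\rho^2$, and $g$ is standard Gaussian, then $\mathbb E\|\sum_lg_lH_l\|\le\rho\sqrt{2\log(2N)}$.

**Fact 3** (Hypercontractivity [25]). A polynomial $f$ of degree at most $j$ in i.i.d. standard Gaussian or Rademacher variables satisfies $\|f\|_p\le(p-1)^{j/2}\|f\|_2$ for $p\ge2$.

**Fact 4** ([26]). For $k\ge3$ there is $c_0>0$ with the following property. For every $K$, there are arbitrarily large $k$-regular graphs of girth greater than $K$ in which every set $S$ of at most half the vertices has at least $c_0|S|$ boundary edges.

Indeed, a random regular graph has this expansion with probability $1-o(1)$, and has this girth with probability bounded away from zero.

Finally, $\mathrm{cum}(\cdot)$ denotes the joint cumulant. The moment–cumulant formula and Hölder's inequality give
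$$|\mathrm{cum}(Y_0,\dots,Y_b)|\le(b+1)^{b+1}\prod_{l=0}^b\|Y_l\|_{b+1}.\tag{2}$$

## B Proof of Theorem 1

Section B.1 fixes the parameters, Section B.2 controls the sampling noise, and Section B.3 constructs the network. Section B.4 analyzes the three stages.

### B.1 Additional Notation

Set
$$\eta:=\min(\delta/2,\ k/2-\gamma,\ 1),\qquad R:=d^{k/2-\eta},\qquad Q:=\lceil4(\gamma+1)/\eta\rceil.$$
Then $r\le R$. Each batch has $N:=k\lceil r^k/R\rceil$ samples. The algorithm uses $O(\log^3d)$ batches, so it needs at most $n$ samples for large $d$.

There are $Q$ trials. The network is given by Lemma 2, with $u=6k$ and a constant number of vertices $|V|\ge1+k/\eta$. Each view has size $m:=\lfloor d/(Q(|E|+u))\rfloor$.

Let $\bar a_i:=a_i/\sqrt d$. By Bernstein's inequality, with probability $1-d^{-\omega(1)}$, all $i,j$ and all views $e$ satisfy
$$|\langle\bar a_i,\bar a_j\rangle-\mathbf 1_{i=j}|\le\frac{\log d}{\sqrt d},\qquad|\langle\alpha_i^e,\alpha_j^e\rangle-\mathbf 1_{i=j}|\le\frac{\log d}{\sqrt d}.\tag{3}$$
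By Fact 1, $\|A\|\le2\sqrt r$ with probability $1-e^{-\Omega(r)}$.

### B.2 Estimating the Cumulant Tensor

**Lemma 1.** *Condition on $A$ with $\|A\|\le2\sqrt r$. For any batch size $N$ divisible by $k$, we have $\mathbb E\widehat T=T$, and every tensor $M$ satisfies*
$$\mathrm{Var}\langle M,\widehat T\rangle\le C\,\frac{r^k}{N}\,\|M\|_F^2.$$

*Proof.* Write $\sum_l\omega^lx_l=B\xi$, where $B=[r^{-1/2}A,\ \sigma I]$ and $\xi\in\mathbb C^{r+d}$ has independent coordinates. The $j$th cumulant of a source coordinate of $\xi$ is $\kappa_j\sum_l\omega^{lj}$. It vanishes for $j<k$ and equals $k\kappa_k$ for $j=k$. Hence $\mathbb E\xi_i^j=0$ for $1\le j<k$, and $\mathbb E\xi_i^k=k\kappa_k$. For a noise coordinate all of these moments vanish, since $k\ge3$. This proves $\mathbb E\widehat T=T$.

Next write $\langle M,(B\xi)^{\otimes k}\rangle=\sum_{I\in[r+d]^k}M'_I\xi_I$, where $\xi_I=\prod_l\xi_{I_l}$ and $\|M'\|_F\le\|B\|^k\|M\|_F$. If $i$ occurs in $I$, then integrating $\xi_I-\mathbb E\xi_I$ over $\xi_i$ gives zero. So $\xi_I$ and $\xi_{I'}$ are uncorrelated unless $I$ and $I'$ use the same set of indices. Each $I$ has at most $k^k$ such partners, and $\mathbb E|\xi_I|^2\le C$. The variance of the sum is therefore at most $C\|M\|_F^2$. Rescaling as in (1) and averaging over $N/k$ groups finishes the proof. ∎

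### B.3 Constructing the Network

For a partition $\pi$ of $V$, let $\mathrm{cr}(\pi)$ be the number of edges that join different parts.

**Lemma 2.** *Let $k\ge3$, let $u\ge2$ be even, and let $\eta\in(0,1]$. There are arbitrarily large networks with $u$ legs in which every partition $\pi$ into $P$ parts satisfies*
$$\mathrm{cr}(\pi)\ge\tfrac12(k-\eta)(P-1).$$

*Proof.* Let $K:=2ku/(\eta c_0)$ and take a large graph $G_0$ from Fact 4. Choose $u/2$ edges at mutual distance greater than $K$, and sever each into two legs. Call the result $G$.

Every nonempty set $S$ of at most half the vertices has at least $k$ boundary edges in $G_0$. If $|S|>K$, this follows from expansion. Otherwise $S$ induces a forest, so its boundary has at least $(k-2)|S|+2\ge k$ edges. By taking complements, the same holds for every nonempty proper subset.

Suppose that $\pi$ violates the claim, so $P\ge2$. Let $\mathrm{cr}_0$ count its crossing edges in $G_0$. Then
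$$kP/2\le\mathrm{cr}_0\le\mathrm{cr}(\pi)+u/2<(k-\eta)P/2+u/2.$$
Thus $P<u/\eta$ and $\mathrm{cr}_0\le ku/\eta$. Let $S$ be the union of the parts of size at most $|V|/2$. Expansion gives $c_0|S|\le2\,\mathrm{cr}_0$, so $|S|\le K<|V|$. Hence $S$ consists of exactly $P-1$ parts and induces a forest in $G_0$.

Let $Y$ be a component of this forest that meets $p_Y$ parts. It contains at least $p_Y-1$ crossing edges, and it sends $(k-2)|Y|+2$ edges to the large part. At most one of these edges was severed. So $Y$ accounts for at least $p_Y+(k-2)|Y|\ge(k-1)p_Y$ crossing edges of $G$. Summing over $Y$ gives $\mathrm{cr}(\pi)\ge(k-1)(P-1)$, a contradiction. ∎

### B.4 Analyzing the Algorithm

**Lemma 3 (Stage 1).** *Let $F^\star=\sum_i\bigotimes_{o\text{ leg}}\alpha_i^o$. Then $\mathbb E\|F-F^\star\|_F^2\le Crd^{-\eta/2}$.*

*Proof.* The event $\|A\|>2\sqrt r$ contributes $o(1)$ by Cauchy–Schwarz, because $\mathbb E\|F-F^\star\|_F^4\le d^{O(1)}$. On its complement, Lemma 1 gives
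$$T_v=\sum_i\bigotimes_{e\ni v}\alpha_i^e+\Delta_v.$$
Given $A$, the tensors $\Delta_v$ are independent and centered, with covariance at most $CRm^{-k}\,\mathrm{Id}$. By multilinearity, $F=\sum_{W\subseteq V}F_W$, where $F_W$ uses $\Delta_v$ at the vertices in $W$ and the signal elsewhere.

The second moment of a linear function of a centered random tensor is monotone in its covariance. To bound $\mathbb E\|F_W\|_F^2$ up to a constant, we may therefore replace the $\Delta_v$, one at a time, by
$$\sqrt R\,\bigotimes_{e\ni v}\alpha^e_{[v]}.$$
Here $[v]$ is a new label private to $v$, and the $\alpha^e_{[v]}\sim N(0,I_m/m)$ are independent. This tensor has covariance exactly $Rm^{-k}\,\mathrm{Id}$. After the replacement we drop the restriction on $\|A\|$.

Now $F_W$ becomes $R^{|W|/2}\sum_\phi\Phi_\phi$. The sum is over labelings with $\phi(v)=[v]$ on $W$ and $\phi(v)\in\{1,\dots,r\}$ elsewhere, and
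$$\Phi_\phi:=\prod_{e=vv'\in E}\langle\alpha^e_{\phi(v)},\alpha^e_{\phi(v')}\rangle\cdot\bigotimes_{o\text{ leg at }v}\alpha^o_{\phi(v)}.$$
Group the labelings by the partition $\pi$ of $V$ into level sets. There are $O(1)$ pairs $(W,\pi)$, so we may bound each group separately.

Suppose that $\pi$ has $P\ge2$ parts, and that $\phi,\phi'$ both induce it. The expectation $\mathbb E\langle\Phi_\phi,\Phi_{\phi'}\rangle$ factors over the views.

- A leg or a non-crossing edge contributes $O(1)$.
- A crossing edge $vv'$ contributes $1/m$ if $\{\phi(v),\phi(v')\}=\{\phi'(v),\phi'(v')\}$. Otherwise some label occurs only once, and the edge contributes $0$.

Lemma 2 implies that $G$ is connected, so every part meets a crossing edge. A nonzero term therefore requires $\phi'$ to use the same labels as $\phi$, which leaves at most $P!$ choices of $\phi'$. The second moment of the group is thus at most
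$$C\,R^{|W|}\,r^{P-|W|}\,d^{-\mathrm{cr}(\pi)}.$$
If $W\ne V$, then $P>|W|$. By Lemma 2, the bound is at most $CrR^{P-1}d^{-\mathrm{cr}(\pi)}\le Crd^{-\eta(P-1)/2}$. If $W=V$, it is at most $CRd^{-\eta(|V|-1)/2}\le C$.

It remains to treat $P=1$, which forces $W=\emptyset$. This group equals $\sum_i\rho_i\bigotimes_o\alpha_i^o$ with $\rho_i=\prod_{e\in E}\|\alpha_i^e\|^2$. Its expected squared distance from $F^\star$ is $r\,\mathbb E(\rho_1-1)^2=O(r/d)$. ∎

Call a unit vector an *anchor for $i$* if, up to sign, it is the normalization of $a_i$ or of the restriction of $a_i$ to one view, padded with zeros. The next lemma uses the rounding scheme of [7, 10].

**Lemma 4 (Stage 2).** *Fix $\epsilon_0>0$. From $F$ one can compute, in polynomial time, a list of unit vectors with the following property. For each fixed $i$, with probability at least $1-d^{-\eta/4}$, the list contains a vector within $\epsilon_0$ of an anchor for $i$ on the view of the first leg.*

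*Proof.* Split the legs into three groups of size $2k$, so that $F^\star=\sum_ib_i\otimes b_i'\otimes b_i''$ is an order-three tensor. Suppose that (3) holds for the views of this trial. Since $r(\log d/\sqrt d)^{2k}=o(1)$, the families $(b_i)$, $(b_i')$, $(b_i'')$ and their pairwise tensor products all have Gram matrices $I+o(1)$. So the flattening of $F^\star$ along each mode has norm at most $2$.

Replace every singular value above $2$ in the mode-one flattening of $F$ by $2$. Then do the same in mode two, and call the result $\widetilde F$. Each step is a Euclidean projection onto a convex set containing $F^\star$, so $\|\widetilde F-F^\star\|_F\le\|F-F^\star\|_F$. The second step multiplies mode two by a contraction. Hence both flattenings of $\widetilde F$ have norm at most $2$.

Let $z_i=b_i''/\|b_i''\|$, and let $\epsilon$ be a small constant. Call $i$ *bad* if $\|(\widetilde F-F^\star)[\cdot,\cdot,z_i]\|_F>\epsilon$. Under (3), at most $2\|F-F^\star\|_F^2/\epsilon^2$ indices are bad. The columns are exchangeable, so Lemma 3 shows that a fixed $i$ is bad with probability $O(d^{-\eta/2})$.

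Suppose that $i$ is not bad. Draw a standard Gaussian vector $g$ and write $g=g_1z_i+g^\perp$. By Fact 2 and Jensen's inequality,
$$\mathbb E\|\widetilde F[\cdot,\cdot,g^\perp]\|\le\mathbb E\|\widetilde F[\cdot,\cdot,g]\|\le L,\qquad L=O(\sqrt{\log d}).$$
Since $g_1$ and $g^\perp$ are independent, with probability at least $d^{-C}$ we have both $g_1\ge2L/\epsilon$ and $\|\widetilde F[\cdot,\cdot,g^\perp]\|\le2L$. On this event,
$$\big\|g_1^{-1}\widetilde F[\cdot,\cdot,g]-b_i{b_i'}^{\top}\big\|\le2\epsilon+o(1).$$
The top left singular vector of $\widetilde F[\cdot,\cdot,g]$ is then within $O(\epsilon)$ of $\pm b_i/\|b_i\|$. Reshape it into a matrix whose rows are indexed by the first leg $o$. The top left singular vector of that matrix is within $O(\epsilon)$ of $\pm\alpha_i^o/\|\alpha_i^o\|$.

Choose $\epsilon$ so that this error is at most $\epsilon_0$. The list consists of these vectors, padded with zeros, for $d^{C+1}$ independent draws of $g$. All draws fail for $i$ with probability at most $e^{-d}$. ∎

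The last stage uses the power map
$$\mathcal P(v):=d^{-k/2}\,T[v,\dots,v,\cdot]=\sum_j\langle\bar a_j,v\rangle^{k-1}\bar a_j.$$

**Lemma 5 (Stage 3).** *There is a constant $\epsilon_0>0$ such that the following holds with probability $1-o(1)$ over $A$. Suppose that a list of unit vectors contains, for every $i$, a vector within $\epsilon_0$ of an anchor for $i$. Suppose also that $\mathcal P$ can be evaluated with error $d^{-\Omega(1)}$. Then $O(\log d)$ rounds, each with at most one evaluation per list element, achieve the guarantee of Theorem 1.*

*Proof.* Assume (3). By Fact 1 with $\rho^2=2|I|\log r$ and a union bound, we may also assume that every set $I$ of columns satisfies $\|(\bar a_j)_{j\in I}\|\le1+C\sqrt{|I|\log d/d}$.

For a unit vector $v$, let $y_j=\langle\bar a_j,v\rangle$. The $l$th largest value of $y_j^2$ is at most $2/l+C\log d/d$, and the $\lceil\sqrt d\rceil$ largest values sum to at most $1+o(1)$. The remaining entries contribute at most $Cd^{-1/4}+Cr(\log d/d)^{k/2}=o(1)$ to $\|y\|_k^k$. So, uniformly in $v$,
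$$\|y\|_k^k\le\|y\|_\infty^{k-2}+o(1)\qquad\text{and}\qquad\|y\|_k\le2.\tag{4}$$

*One step.* Let $\widehat{\mathcal P}$ be the approximate map. Choose $\zeta=d^{-\Omega(1)}$ larger than both its error and $2r^{1/k}\log d/\sqrt d$. By (3), an anchor for $i$ has $\|(y_j)_{j\ne i}\|_k\le\zeta$ and $|y_i|\ge\beta_0$, for a constant $\beta_0\in(0,1)$.

Let $v$ be within $\epsilon\le\beta_0/2$ of such an anchor. By (4), it has $\|(y_j)_{j\ne i}\|_k\le2\epsilon+\zeta$. Hölder's inequality and (4) then give
$$\|\widehat{\mathcal P}(v)-y_i^{k-1}\bar a_i\|\le2(2\epsilon+\zeta)^{k-1}+\zeta.$$
Write $v^+=\widehat{\mathcal P}(v)/\|\widehat{\mathcal P}(v)\|$, and let $\mathrm{dist}_i$ be the distance to $\{\pm a_i/\|a_i\|\}$. Since $k\ge3$ and $|y_i|\ge\beta_0/3$,
$$\mathrm{dist}_i(v^+)\le C_1(\epsilon^2+\zeta).\tag{5}$$
Let $\epsilon_1:=\min(\beta_0/2,\ 1/(2C_1))$. By (5), $\lceil\log_2d\rceil$ steps take any $v$ with $\mathrm{dist}_i(v)\le\epsilon_1$ to distance $O(\zeta+1/d)$.

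*The test.* Apply one step to each list element. Keep the resulting vector $v$ only if
$$|\langle\widehat{\mathcal P}(v),v\rangle|\ge1-\epsilon_1^2/3.$$
By (4), a kept vector has $\|y\|_\infty\ge1-\epsilon_1^2/3-o(1)$. Hence $\mathrm{dist}_i(v)\le\epsilon_1$ for some $i$.

Conversely, if $\mathrm{dist}_i(v)\le\epsilon$, the test statistic is at least $(1-\epsilon)^k-(2\epsilon)^k-o(1)$. By (5), for small enough $\epsilon_0$, every column has a kept vector within $\epsilon_1$ of it.

Run $\lceil\log_2d\rceil$ more steps on the kept vectors. By (3), up to sign they now form exactly $r$ nearly orthogonal clusters of radius $d^{-\Omega(1)}$. Output one vector from each cluster, scaled by $\sqrt d$. ∎

*Proof of Theorem 1.* Different trials use disjoint rows of $A$ and independent sources, noise and random draws. Their success events for a fixed column are therefore independent. By Lemma 4, the pooled list misses some column with probability at most $rd^{-Q\eta/4}\le1/d$.

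In each round of Lemma 5, let $\widehat{\mathcal P}(v)$ be the coordinatewise median of $d^{-k/2}\widehat T[v,\dots,v,\cdot]$ over $\lceil\log^2d\rceil$ fresh batches. By Lemma 1, each coordinate from one batch has variance $O(R/d^k)$. By the Chebyshev and Hoeffding inequalities, with probability $1-d^{-\omega(1)}$ all of the polynomially many evaluations have error
$$O\big(\sqrt{dR/d^k}\big)=O(d^{-1/4}).$$
Lemma 5 now applies. The network has constant size, so every step takes polynomial time. ∎

*Proof of Proposition 3.* Apply Lemma 5 to an $\epsilon_0$-net of the sphere, which has $e^{O(d)}$ points. In each round, use $\lceil d\log d\rceil$ fresh batches of size $\Theta(d^{\delta/2}(r/d)^k)$. For every query $v$ and every $w$ in a $1/2$-net, take the median of $d^{-k/2}\widehat T[v,\dots,v,w]$ over these batches.

By Lemma 1, each median is within $Cd^{-\delta/4}$ of $\langle\mathcal P(v),w\rangle$, except with probability $e^{-\Omega(d\log d)}$. A union bound covers all pairs $(v,w)$. Any vector consistent with the medians to this accuracy is within $O(d^{-\delta/4})$ of $\mathcal P(v)$. The total number of samples is $O(d^{1+\delta/2}(r/d)^k\log^2d)$. ∎

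## C Proof of Theorem 2

Let $\ell$ be the largest integer strictly below $2\gamma$. Since $\gamma$ is regular, every $j$ with $\kappa_j\ne0$ satisfies $j\le\ell$ or $j\ge k$. Let $f$ have degree at most $D$, where we may assume $\ell\le D\le d$, and set $\Lambda:=(2D)^{2u}$.

Section C.1 bounds the derivatives of $f$. Section C.2 introduces the mixed coordinates, and Section C.3 combines the two.

### C.1 Bounding the Expected Derivatives

**Lemma 6.** *Let $G_h(A):=\mathbb E[\nabla^hf(X)\mid A]$. For $0\le h\le D$,*
$$\mathbb E\|G_h(A)\|_F^2\le\Lambda^{Ch}\,\mathbb Ef(X)^2.$$

*Proof.* The case $h=0$ is Jensen's inequality, so let $h\ge1$. Let $g$ be a polynomial of degree at most $D$ in i.i.d. variables whose law satisfies $\|p'\|_2\le M\|p\|_2$ up to degree $D$. Write its orthogonal Efron–Stein decomposition as $g=\sum_Sg_S$. Each $g_S$ is a polynomial of degree at most $D$ in the variables of $S$, and it is centered in each of them.

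If a tuple $I$ of $h$ variables has underlying set $S$, then $\mathbb E\partial_Ig=\mathbb E\partial_Ig_S$. This is at most $M^h\|g_S\|_2$ in absolute value. At most $h^h$ tuples share a set, so
$$\|\mathbb E\nabla^hg\|_F^2\le h^hM^{2h}\,\mathbb Eg^2.\tag{6}$$

If $\sigma>0$, condition on $A$ and the sources, and apply (6) to the Gaussian noise with $M=\sqrt D$. The chain rule contributes a factor $\sigma^{-2h}$, and Jensen's inequality over the sources proves the claim.

If $\sigma=0$, condition on $A$ and apply (6) to the sources with $M=(2D)^C$. By Fact 1, there is an event $\mathcal E$ of probability $1-e^{-\Omega(r)}$ on which $\|A^\top v\|\ge\sqrt r\|v\|/2$ for all $v$. The chain rule gives
$$\mathbb E\big[\|G_h\|_F^2\mathbf 1_{\mathcal E}\big]\le(4hM^2)^h\,\mathbb Ef^2.$$
Each entry of $G_h$ is a polynomial of degree at most $D$ in $A$. By Cauchy–Schwarz and Fact 3,
$$\mathbb E\big[\|G_h\|_F^2\mathbf 1_{\mathcal E^c}\big]\le3^D\,\mathbb P(\mathcal E^c)^{1/2}\,\mathbb E\|G_h\|_F^2\le\tfrac12\mathbb E\|G_h\|_F^2.$$
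Adding the two bounds and rearranging completes the proof. ∎

### C.2 Mixed Coordinates

Let $a\in\mathbb R^d$ be distributed as one column of $A$, and set $\chi_\star(a)=a(1)\cdots a(u)$. We define functions $\chi_\lambda(a)$ indexed by two kinds of *letters*.

- A *low letter* is a multi-index $\beta$ with $1\le|\beta|\le\ell$. In the Gaussian case, $\chi_\beta$ is the normalized Hermite polynomial. In the Rademacher case, $\beta\in\{0,1\}^d$ and $\chi_\beta=a^\beta$.
- A *high letter* is a word $w\in[d]^j$ with $k\le j\le D$. The function $\chi_w$ is the monomial $a^w=a(w_1)\cdots a(w_j)$ minus its $L^2$ projection onto the polynomials of degree at most $\ell$.

Each letter $\lambda$ specifies a multiset of $|\lambda|$ coordinates. The function $\chi_\lambda$ is centered and depends only on these coordinates. It transforms like the corresponding monomial under sign flips of $a$. The low functions are orthonormal, and they are orthogonal to the high functions. Since $\|a^w\|_2\le|w|^{|w|/2}$, Fact 3 gives
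$$\|\chi_\lambda\|_{D+1}\le D^{|\lambda|},\qquad\|\chi_\star\|_{D+1}\le D^u.\tag{7}$$

Introduce one formal variable $y_\lambda$ for each letter, and define the tilted mean
$$\langle g\rangle_y:=\frac{\mathbb E\big[g\,e^{\sum_\lambda y_\lambda\chi_\lambda}\big]}{\mathbb E\,e^{\sum_\lambda y_\lambda\chi_\lambda}}=\sum_{b\ge0}\frac1{b!}\sum_{\lambda_1,\dots,\lambda_b}\mathrm{cum}(g,\chi_{\lambda_1},\dots,\chi_{\lambda_b})\,y_{\lambda_1}\cdots y_{\lambda_b}.$$
The *mixed coordinates* are $\mu_\beta:=\langle\chi_\beta\rangle_y$ for low letters and $\mu_w:=y_w$ for high letters. By orthogonality, $\mu_\lambda=y_\lambda+O(y^2)$, so this change of variables is formally invertible. Hence there are unique symmetric coefficients $c(\cdot)$ such that
$$\langle\chi_\star\rangle_y=\sum_{b\ge1}\frac1{b!}\sum_{\lambda_1,\dots,\lambda_b}c(\lambda_1,\dots,\lambda_b)\,\mu_{\lambda_1}\cdots\mu_{\lambda_b}.\tag{8}$$

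**Lemma 7.** *Let $b\le D$ and $L=\sum_l|\lambda_l|$. Then $|c(\lambda_1,\dots,\lambda_b)|\le\Lambda^{10L}$. Moreover, the coefficient vanishes unless every coordinate occurs an even number of times in $(1,\dots,u),\lambda_1,\dots,\lambda_b$ combined.*

*Proof.* For $\varepsilon\in\{\pm1\}^d$, the substitution $y_\lambda\mapsto\varepsilon^\lambda y_\lambda$ multiplies $\mu_\lambda$ by $\varepsilon^\lambda$ and multiplies $\langle\chi_\star\rangle_y$ by $\varepsilon_1\cdots\varepsilon_u$. The parity claim follows from uniqueness in (8).

For the bound, differentiate (8) with respect to $y_{\lambda_1},\dots,y_{\lambda_b}$ at zero. The chain rule gives
$$\mathrm{cum}(\chi_\star,\chi_{\lambda_1},\dots,\chi_{\lambda_b})=\sum_{\pi}\ \sum_{(\lambda'_B)_{B\in\pi}}c\big((\lambda'_B)_{B\in\pi}\big)\prod_{B\in\pi}\partial_B\mu_{\lambda'_B}(0).\tag{9}$$
Here $\pi$ ranges over partitions of $\{1,\dots,b\}$, and $\partial_B=\prod_{l\in B}\partial/\partial y_{\lambda_l}$. A singleton block $\{l\}$ forces $\lambda'_B=\lambda_l$ and contributes $1$. So the partition into singletons contributes exactly $c(\lambda_1,\dots,\lambda_b)$.

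A block with $|B|\ge2$ forces $\lambda'_B$ to be low, and it contributes $\mathrm{cum}(\chi_{\lambda'_B},(\chi_{\lambda_l})_{l\in B})$. If $\lambda'_B$ uses a coordinate absent from these $\lambda_l$, then every joint moment involving $\chi_{\lambda'_B}$ vanishes, and so does the cumulant. This leaves at most $(D^2+1)^\ell\le\Lambda$ choices for $\lambda'_B$.

Let $c_b$ be the maximum of $|c(\lambda_1,\dots,\lambda_b)|/D^{L}$ over all $b$-tuples. Divide (9) by $D^L$ and apply (2) and (7). Relative to $c_{|\pi|}$, each block with $|B|\ge2$ costs at most
$$\Lambda\cdot D^{2\ell}\cdot(D+1)^{|B|+1}\le\Lambda^{|B|+4}\le\Lambda^{6(|B|-1)}.$$
A partition with $b-j$ blocks arises from $j$ merges, so there are at most $\Lambda^{2j}$ of them. Therefore
$$c_b\le\Lambda^{b+2}+\sum_{j=1}^{b-1}\Lambda^{8j}c_{b-j}.$$
Since $\Lambda\ge3$, induction gives $c_b\le\Lambda^{9b}$. The lemma follows from $b\le L$ and $D\le\Lambda$. ∎

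### C.3 Bounding the Correlation

For a tuple $\boldsymbol\beta=(\beta_1,\dots,\beta_p)$ of low letters and for a high letter $w$ of length $j$, define
$$U_{\boldsymbol\beta}(A):=\frac{(r-p)!}{r!}\sum_{i_1,\dots,i_p\text{ distinct}}\ \prod_{l=1}^p\chi_{\beta_l}(a_{i_l}),\qquad\mathcal D_w:=\frac{\kappa_j}{j!\,r^{j/2}}\sum_{t=1}^n\frac{\partial^j}{\partial X_{w_1t}\cdots\partial X_{w_jt}}.$$

**Lemma 8.** *With $\boldsymbol\beta$ ranging over $p$-tuples of low letters and $\mathbf w=(w^1,\dots,w^q)$ over $q$-tuples of high letters,*
$$\mathbb E[\tau_uf]=r\sum_{1\le p+q\le D}\frac1{p!\,q!}\sum_{\boldsymbol\beta,\mathbf w}c(\boldsymbol\beta,\mathbf w)\,\mathbb E\big[U_{\boldsymbol\beta}(A)\,(\mathcal D_{w^1}\cdots\mathcal D_{w^q}f)(X)\big].\tag{10}$$

*Proof.* We work with formal power series in $\Theta=[\theta_1,\dots,\theta_n]\in\mathbb R^{d\times n}$, modulo terms of degree above $D$. Independence of the sources gives
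$$\mathbb E[e^{\langle\Theta,X\rangle}\mid A]=e^{\sigma^2\|\Theta\|_F^2/2}\prod_{i=1}^re^{J(a_i)},\qquad J(a):=\sum_{j\ge2}\frac{\kappa_j}{j!\,r^{j/2}}\sum_{t=1}^n\langle\theta_t,a\rangle^j.$$
No order strictly between $\ell$ and $k$ occurs in $J$. We can therefore write $J=y_0+\sum_\lambda y_\lambda\chi_\lambda$, where all coefficients are series in $\Theta$ without constant term, and
$$y_w=\frac{\kappa_j}{j!\,r^{j/2}}\sum_t\theta_t^{w}\qquad\text{for high letters of length }j.$$

Let $Z=\mathbb Ee^{\langle\Theta,X\rangle}$. Since the columns of $A$ are independent,
$$\mathbb E[\tau_ue^{\langle\Theta,X\rangle}]=rZ\langle\chi_\star\rangle_y,\qquad\mathbb E[U_{\boldsymbol\beta}e^{\langle\Theta,X\rangle}]=Z\prod_l\mu_{\beta_l}.$$
We also have $\mathcal D_we^{\langle\Theta,X\rangle}=\mu_we^{\langle\Theta,X\rangle}$. Multiplying (8) by $rZ$ thus proves (10) with $e^{\langle\Theta,X\rangle}$ in place of $f$. The terms with $p+q>D$ have degree above $D$ and drop out. Comparing coefficients of $\Theta$ proves (10) for every monomial of degree at most $D$. ∎

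*Proof of Theorem 2.* Group the terms of (10) by their *profile*, which consists of the lengths $l_1,\dots,l_p$ of the low letters and the lengths $j_1,\dots,j_q$ of the high letters. Fix a profile. Let $h=\sum_sj_s$ and $L=h+\sum_sl_s$. We may assume $h\le D$, since otherwise the derivatives of $f$ vanish. Then $2L\le\Lambda$.

*Counting the terms.* By Lemma 7, a nonzero coefficient requires the $L$ coordinates of the letters and the $u$ distinct target coordinates to split into equal pairs. In particular $L\ge u$. There are at most $(2L)^L$ pairings, and each leaves $(L-u)/2$ free coordinates. So, within the profile,
$$\sum_{\boldsymbol\beta,\mathbf w}c(\boldsymbol\beta,\mathbf w)^2\le\Lambda^{21L}d^{(L-u)/2}.\tag{11}$$

*The low letters.* Let $V_{\mathbf w}:=\sum_{\boldsymbol\beta}c(\boldsymbol\beta,\mathbf w)U_{\boldsymbol\beta}$, summed within the profile. This is an average over ordered $p$-tuples of distinct columns. Each summand has second moment $\sum_{\boldsymbol\beta}c(\boldsymbol\beta,\mathbf w)^2$, and summands that use different sets of columns are orthogonal. Hence
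$$\mathbb EV_{\mathbf w}^2\le\frac{p!\,(r-p)!}{r!}\sum_{\boldsymbol\beta}c(\boldsymbol\beta,\mathbf w)^2\le\Big(\frac{2D}r\Big)^p\sum_{\boldsymbol\beta}c(\boldsymbol\beta,\mathbf w)^2.\tag{12}$$

*The high letters.* The conditional expectation $\mathbb E[\mathcal D_{w^1}\cdots\mathcal D_{w^q}f\mid A]$ equals $\prod_s\kappa_{j_s}/(j_s!\,r^{j_s/2})$ times a sum of $n^q$ distinct entries of $G_h(A)$. Different tuples $\mathbf w$ in the profile use disjoint sets of entries. Assumption 1 gives $|\kappa_j|/j!\le C^j$. By Cauchy–Schwarz, the square of the profile's contribution to (10) is at most
$$r^2\cdot C^{2h}\,n^q\,r^{-h}\cdot\sum_{\mathbf w}\mathbb EV_{\mathbf w}^2\cdot\mathbb E\|G_h\|_F^2.$$
By (11), (12) and Lemma 6, this is at most
$$r^2d^{-u/2}\,\mathbb E[f^2]\cdot\Lambda^{CL}\prod_{s=1}^p\frac{d^{l_s/2}}r\prod_{s=1}^q\frac{n\,d^{j_s/2}}{r^{j_s}}.$$

*Summing over profiles.* Let $c_1:=\min\{(\gamma-\ell/2)/\ell,\ \delta/k,\ 1/2\}>0$. For $l\le\ell$ and $j\ge k$,
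$$d^{l/2-\gamma}\le d^{-c_1l},\qquad n\,d^{j/2-j\gamma}\le d^{-\delta-(j-k)/2}\le d^{-c_1j}.$$
Since $r\ge d^\gamma/2$, the two products together are at most $(2d^{-c_1})^L$. There are at most $4^L$ profiles of total length $L$. After enlarging $C$, we obtain
$$|\mathbb E[\tau_uf]|\le r\,d^{-u/4}\,\|f\|_2\sum_{L\ge1}\big(\Lambda^Cd^{-c_1/2}\big)^L.$$
If $D\le d^c$ for a small enough $c>0$, the series is at most $1$ for large $d$. Squaring, and using $\mathbb E\tau_u^2=r\le d^\gamma$, proves the theorem. ∎
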